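# Density Theorems for Conic Scalarization and Facial Bishop–Phelps Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conic scalarization looks for efficient points of a nonconvex set by minimizing the sum of a linear functional and a multiple of the norm. We determine the closed ordering cones of a Banach space for which the points so obtained are norm dense in the efficient set of every weakly compact set. They are exactly those generated by the intersection of a face of the unit ball with a half-space, and every other cone already fails on a set of three points. We then analyse the usual hypothesis of the theory, the strict separation property between the cone and each of its conic neighbourhoods. It is strictly stronger than the facial condition, and it is necessary and sufficient for the local form of the density theorem. In reflexive spaces the two conditions differ by a weak continuity property, through an extension of the Lin–Lin–Troyanski theorem from points to cones. In a strictly convex space only rays and Bishop–Phelps cones can satisfy either condition. The positive cone of an infinite-dimensional Banach lattice does so only in AL-spaces.

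**AMS classification:** 90C29; 90C26; 46B20; 46N10

## 1. Introduction

The theorem of Arrow, Barankin and Blackwell [1] says that the minimizers of strictly positive linear functionals are dense in the efficient set of a compact convex subset of $\mathbb R^n$. Without convexity, linear functionals are not enough. Gasimov (Kasimbeyli) [7, 13] replaced them by the functions $f(\cdot-z)+\alpha\|\cdot-z\|$, where $\|\cdot\|$ is the norm of the space. This method is called conic scalarization, and it produces proper efficient points in the sense of Henig [11]. To show that it produces enough of them, Kasimbeyli [13] assumed a separation property between the ordering cone and its conic neighbourhoods. A strict version of this property, the SSP, was introduced in [6], and the associated separation theory has been developed in [3, 8, 9]. A nonconvex density theorem for conic scalarization was proved in [14] for reflexive spaces ordered by a Bishop–Phelps cone. García-Castaño and Melguizo-Padial [4] obtained existence and density theorems in normed spaces for cones that have the SSP with all their conic neighbourhoods. As for the cones covered by such hypotheses, Bishop–Phelps cones were related to the separation property in [12]. More recently, it was shown in [5] that every ray lies in the interior of arbitrarily narrow Bishop–Phelps cones (apart from the origin) exactly when every unit vector is a denting point of the ball.

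In this paper we ask the converse question: *given the norm, for which ordering cones does conic scalarization reach a dense set of efficient points?* The question is suggested by the proofs in [4]. The theorems there concern Henig global proper efficient points, which do not change under equivalent renorming. For weakly compact subsets of a Banach space, such points are already dense when the cone has a closed bounded base [2]. The SSP, however, does depend on the norm, and the proofs in [4] accordingly give more than is stated: their points solve conic scalarization problems in the given norm. We show that these points are dense for all weakly compact sets if and only if the cone is a Bishop–Phelps cone relative to some face of the unit ball. Neither reflexivity nor dentability is needed, and it is enough to test sets of three points. The characterization gives density for cones that have the SSP with none of their conic neighbourhoods. It also limits the scope of the method, and of the hypothesis in [4]. For example, both fail for $\mathbb R^n_+$ with the $\ell_p$ norm whenever $n\ge 3$ and $p>1$.

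Section 2 fixes the notation. In Section 3 we introduce facial Bishop–Phelps cones and characterize them by the chords of the unit ball (Theorem 3.3). We then separate them from weakly compact sets (Theorem 3.6), compare them with the cones having the SSP (Theorem 3.10), and identify them in classical spaces. Section 4 contains the main results. Theorem 4.1 answers the question above. Theorem 4.4 shows that, when only a section of the set is assumed weakly compact, the hypothesis of [4] is necessary as well as sufficient. Together they settle [4, Problem 1] for closed cones in Banach spaces and for the points produced by conic scalarization.

## 2. Notation and preliminaries

Let $X$ be a real normed space with dual $X^*$, closed unit ball $B_X$ and unit sphere $S_X$. We write $\operatorname{co}(A)$, $\overline{\operatorname{co}}(A)$ and $\operatorname{bd}(A)$ for the convex hull, the closed convex hull and the boundary of a set $A$. The distance from $x$ to $A$ is $d(x,A)$, and $\operatorname{cone}(A):=\{ta: t\ge0,\ a\in A\}$. A *face* of a convex set $K$ is a nonempty convex set $F\subset K$ that contains every segment of $K$ having an interior point in $F$. Faces need not be closed, and $K$ is a face of itself. Every face of $B_X$ other than $B_X$ lies in $S_X$.

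Throughout, an *ordering cone* is a closed, convex and pointed cone $\mathcal C\ne\{0\}$. We put
$$S_{\mathcal C}:=\mathcal C\cap S_X,\qquad D_{\mathcal C}:=\operatorname{co}(S_{\mathcal C}).$$
Thus $D_{\mathcal C}\subset \mathcal C\cap B_X$ and $D_{\mathcal C}\cap S_X=S_{\mathcal C}$. For $f\in X^*$ and $\alpha>0$ let
$$C(f,\alpha):=\{x: f(x)\ge\alpha\|x\|\},\qquad U(f,\alpha):=\{x: f(x)>\alpha\|x\|\}.$$
Both sets are convex, the first is closed and the second is open. As in [4], $C(f,\alpha)$ is called a *Bishop–Phelps cone* when $0<\alpha<\|f\|$. The augmented dual cone $\mathcal C^{a\#}_+$ consists of the pairs $(f,\alpha)\in X^*\times(0,\infty)$ such that $f>\alpha$ on $S_{\mathcal C}$.

For $0<\epsilon<1$, the *$\epsilon$-conic neighbourhood* of $\mathcal C$ is $\mathcal C_\epsilon:=\operatorname{cone}\{x: d(x,S_{\mathcal C})\le\epsilon\}$. We also use the cones $N_r:=\{x: d(x,\mathcal C)\le r\|x\|\}$, $r>0$. They satisfy
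$$N_{\epsilon/2}\subset\mathcal C_\epsilon\subset N_{\epsilon/(1-\epsilon)}.\tag{1}$$
The first inclusion holds because $\|x-c/\|c\|\|\le2\|x-c\|$ for $x\in S_X$ and $c\neq0$. The second holds because $d(x,S_{\mathcal C})\le\epsilon$ implies $\|x\|\ge1-\epsilon$.

A pair of cones $(\mathcal C,\mathcal K)$ has the *strict separation property* (SSP) [6] if $D_{\mathcal C}$ is at positive distance from $\operatorname{co}((\operatorname{bd}(\mathcal K)\cap S_X)\cup\{0\})$. We say that $\mathcal C$ has the *full SSP* if $(\mathcal C,\mathcal C_\epsilon)$ has the SSP for every $0<\epsilon<1$. This is the main hypothesis in [4].

A point $x_0\in A$ is *efficient*, written $x_0\in\operatorname{Min}(A,\mathcal C)$, if $A\cap(x_0-\mathcal C)=\{x_0\}$. It is *Henig global proper efficient*, written $x_0\in\operatorname{GHe}(A,\mathcal C)$, if it is efficient for some convex cone $\mathcal K\ne X$ whose interior contains $\mathcal C\setminus\{0\}$. We write $x_0\in\operatorname{BP}(A,\mathcal C)$ if $x_0$ minimizes $f(\cdot-z)+\alpha\|\cdot-z\|$ on $A$ for some $z\in X$ and $(f,\alpha)\in\mathcal C^{a\#}_+$. By the triangle inequality one can always take $z=x_0$. Hence $x_0\in A$ belongs to $\operatorname{BP}(A,\mathcal C)$ if and only if some $(f,\alpha)\in\mathcal C^{a\#}_+$ satisfies
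$$f(x_0-a)\le\alpha\|x_0-a\|\quad\text{for all }a\in A.\tag{2}$$
Taking $\mathcal K=U(f,\alpha)\cup\{0\}$, we see that $\operatorname{BP}(A,\mathcal C)\subset\operatorname{GHe}(A,\mathcal C)\subset\operatorname{Min}(A,\mathcal C)$.

Besides the Hahn–Banach separation theorems, we use Krein's theorem (in a Banach space, the closed convex hull of a weakly compact set is weakly compact) and Goldstine's theorem ($B_X$ is weak\* dense in $B_{X^{**}}$).

## 3. Separation theorems and facial Bishop–Phelps cones

This section studies the class of cones that answers our question. We first define it and describe its geometry, and then compare it with the full SSP.

**Definition 3.1.** An ordering cone $\mathcal C$ in a normed space $X$ is a *facial Bishop–Phelps cone* if there are a face $F$ of $B_X$ and a linear functional $g:X\to\mathbb R$, not necessarily continuous, such that
$$\mathcal C=\{x\in\operatorname{cone}(F): g(x)\ge\|x\|\}.$$
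Equivalently, $S_{\mathcal C}=\{x\in F\cap S_X: g(x)\ge1\}$.

The choice $F=B_X$ gives the Bishop–Phelps cones. It also gives the nonzero cones $\{x: f(x)=\|x\|\}$ with $\|f\|=1$, studied by Ha and Jahn [10]. The next example shows that there are others, and that discontinuous functionals must be allowed.

**Example 3.2.** The following are facial Bishop–Phelps cones.

(a) The cone $\{x: 0\le x_1\le x_2\}$ in $(\mathbb R^2,\|\cdot\|_\infty)$. It is not of the form $C(f,\alpha)$.

(b) The cone $\{x\ge0:\sum_n nx_n\le2\sum_n x_n\}$ in $\ell_1$. It has no representation with $g$ continuous.

*Proof.* (a) Take $F=[-1,1]\times\{1\}$ and $g(x)=x_1+x_2$. If the cone were $C(f,\alpha)$, then $f=\alpha$ at the boundary points $(0,1)$ and $(1,1)$. So $f(x)=\alpha x_2$, and $(-1,1)$ would belong to the cone.

(b) The cone is closed by Fatou's lemma. Take $F=\{x\ge0:\sum x_n=1,\ \sum nx_n<\infty\}$, and let $g$ be a linear extension of $x\mapsto\sum(3-n)x_n$ from the span of $F$. Now consider any representation $(F',g')$ and let $n\ge3$. For $0\le t\le1$, the unit vector $(1-t)e_1+te_n$ lies in the cone exactly when $t\le1/(n-1)$. Hence $[e_1,e_n]\subset F'$, $g'(e_1)>1$, and $g'(e_n)-1=(2-n)(g'(e_1)-1)$. So $g'$ is unbounded. ∎

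Our first theorem gives a test for Definition 3.1 that mentions neither faces nor functionals.

**Theorem 3.3.** *Let $\mathcal C$ be an ordering cone in a normed space $X$. The following are equivalent.*

(i) *$\mathcal C$ is a facial Bishop–Phelps cone.*

(ii) *No segment with both endpoints in $S_X\setminus\mathcal C$ meets $D_{\mathcal C}$.*

(iii) *$D_{\mathcal C}$ is closed, $0\notin D_{\mathcal C}$, and $B_X\setminus D_{\mathcal C}$ is convex.*

*If these conditions hold, then $\mathcal C$ is a Bishop–Phelps cone or $S_{\mathcal C}$ is convex. In both cases the norm agrees on $\operatorname{bd}(\mathcal C)$ with a continuous linear functional.*

Apart from compactness, (iii) says that $D_{\mathcal C}$ is a cap of $B_X$ in Choquet's sense. The proof relies on the following lemma, which is in the spirit of the classical description of the caps of a cone (see [18]).

**Lemma 3.4.** *Let $K$ be a convex subset of a normed space $X$. Let $D\subset K$ be a nonempty closed convex set such that $K\setminus D$ is convex. Then $D=\{x\in F: h(x)\ge0\}$ for some face $F$ of $K$ and some affine function $h:X\to\mathbb R$.*

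*Proof.* For each finite-dimensional subspace $E$ that meets $D$, let $F_E$ be the smallest face of $K\cap E$ containing $D\cap E$. Then $D$ meets the relative interior of $F_E$ [19, Theorems 18.1 and 18.2]. If $E\subset E'$, then $F_{E'}\cap E$ is a face of $K\cap E$ containing $D\cap E$, so $F_E\subset F_{E'}$. The directed union $F:=\bigcup_EF_E$ is therefore a face of $K$ containing $D$. If $F=D$, take $h=0$. Otherwise fix $E_0$ and $y\in F_{E_0}\setminus D$.

Let $E\supset E_0$. The sets $D\cap E$ and $F_E\setminus D$ are nonempty, disjoint and convex. Separating them within the affine hull of $F_E$ gives a nonconstant affine function $h_E$ on that hull, with $h_E\ge0$ on $D\cap E$ and $h_E\le0$ on $F_E\setminus D$. Since $D$ meets the relative interior of $F_E$, the set $F_E\cap\{h_E>0\}$ is nonempty. It is contained in $D$ and is dense in $F_E\cap\{h_E\ge0\}$. As $D$ is closed,
$$D\cap E=F_E\cap\{h_E\ge0\}.$$
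In particular $h_E(y)<0$, and we normalize so that $h_E(y)=-1$. For $z\in D\cap E$ we then have
$$h_E(z)=\max\Big\{t\ge0:\frac{z+ty}{1+t}\in D\Big\},$$
and the right-hand side does not depend on $E$. The set $D\cap E$ contains $F_E\cap\{h_E>0\}$, so it has the same affine hull as $F_E$. Hence $h_{E'}$ extends $h_E$ whenever $E'\supset E$. These functions define an affine function on the affine hull of $F$, and any affine extension $h$ of it to $X$ has the required property. ∎

*Proof of Theorem 3.3.* Write $D=D_{\mathcal C}$.

(i)⇒(ii). With $F$ and $g$ as in Definition 3.1, we have $D\subset F\cap\{g\ge1\}$. Suppose that $x,y\in S_X\setminus\mathcal C$ and $w\in[x,y]\cap D$. Then $w$ is an interior point of the segment, so $x,y\in F$. Hence $g(x)<1$ and $g(y)<1$, which contradicts $g(w)\ge1$.

(iii)⇒(ii) is immediate. We now assume (ii) and prove all the remaining assertions.

First, $B_X\setminus D$ is convex. Suppose that $u,v\in B_X\setminus D$ and $w\in[u,v]\cap D$. The line through $u$ and $v$ meets $B_X$ in a segment $[u',v']$ with $u',v'\in S_X$, $u\in[u',w]$ and $v\in[w,v']$. If $u'\in\mathcal C$, then $u\in[u',w]\subset D$, which is false. So $u'\notin\mathcal C$, and likewise $v'\notin\mathcal C$. This contradicts (ii).

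*Case 1: $D$ contains a point $w$ with $\|w\|<1$.* Then $\dim X\ge2$, because $\mathcal C$ is pointed. The convex set $B_X\setminus D$ contains $B_X\setminus\mathcal C$, so it has interior points. Hence there are $f\in S_{X^*}$ and $\alpha\in\mathbb R$ with $f\ge\alpha$ on $D$ and $f\le\alpha$ on $B_X\setminus D$. Put $T:=B_X\cap\{f\ge\alpha\}$, so that $D\subset T$.

Since $\alpha\le f(w)<1$, the subset $B_X\cap\{f>\alpha\}$ of $D$ is nonempty, and hence dense in $T$. Thus $T\subset\mathcal C$. If $\alpha\le0$, then $\ker f\subset\mathcal C$, against pointedness. So $0<\alpha<1$. A line parallel to $\ker f$ through a point of $T$ meets $B_X$ in a segment whose endpoints lie in $T\cap S_X\subset S_{\mathcal C}$. Therefore $D=T$. This gives (iii), and also $\mathcal C=C(f,\alpha)$, which gives (i). Moreover $\|\cdot\|=f/\alpha$ on $\operatorname{bd}(\mathcal C)$.

*Case 2: $D\subset S_X$.* Then $S_{\mathcal C}=D$ is closed and convex, and (iii) holds. Separating $D$ from the open unit ball gives $f\in S_{X^*}$ with $f=1$ on $D$. So $\|\cdot\|=f$ on $\mathcal C$. Apply Lemma 3.4 to the face $K=B_X\cap\{f=1\}$ of $B_X$. We obtain $D=\{x\in F:h(x)\ge0\}$, where $F$ is a face of $K$ and hence of $B_X$. The linear functional $g:=(h-h(0))+(h(0)+1)f$ equals $h+1$ on $K$. Thus (i) holds. ∎

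The next fact passes from segments to compact sets. It is the standard argument behind Milman's converse to the Krein–Milman theorem.

**Fact 3.5.** *Let $L$ be a compact convex set in a Hausdorff locally convex space, and let $V\subset L$ be convex and relatively open. If $M\subset V$ is compact, then $\overline{\operatorname{co}}(M)\subset V$.*

*Proof.* Each point of $M$ has a closed convex neighbourhood $W$ with $W\cap L\subset V$. Finitely many of these, $W_1,\dots,W_k$, cover $M$. The sets $W_i\cap L$ are compact and convex, so the convex hull of their union is compact. This hull contains $M$ and is contained in $V$. ∎

**Theorem 3.6.** *Let $\mathcal C$ be a facial Bishop–Phelps cone in a Banach space $X$. Let $K\subset X$ be weakly compact with $K\cap\mathcal C\subset\{0\}$, and let $\epsilon>0$. Then there are $f\in X^*$ and $0<\alpha<\inf_{S_{\mathcal C}}f$ such that $f(x)<\alpha\|x\|$ for every $x\in K$ with $\|x\|\ge\epsilon$.*

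*Proof.* The set
$$M:=B_X\cap\{tx: 0\le t\le1/\epsilon,\ x\in K\cup\{0\}\}$$
is weakly compact, and $M\cap\mathcal C=\{0\}$. By Krein's theorem, $L:=\overline{\operatorname{co}}(M)$ is a weakly compact subset of $B_X$. By Theorem 3.3(iii), the set $V:=L\setminus D_{\mathcal C}$ is convex, is relatively weakly open in $L$, and contains $M$. Fact 3.5 gives $L\cap D_{\mathcal C}=\emptyset$.

We can therefore separate the weakly compact convex set $L$ strongly from the closed convex set $D_{\mathcal C}$. Since $0\in L$, this yields $f\in X^*$ and $\alpha$ with
$$0\le\sup_Lf<\alpha<\inf_{D_{\mathcal C}}f.$$
If $x\in K$ and $\|x\|\ge\epsilon$, then $x/\|x\|\in M$, so $f(x)<\alpha\|x\|$. ∎

We now turn to the SSP. By the Hahn–Banach theorem, $(\mathcal C,\mathcal C_\epsilon)$ has the SSP if and only if there are $f\in X^*$ and $0<\alpha<\inf_{S_{\mathcal C}}f$ such that $U(f,\alpha)$ misses $\operatorname{bd}(\mathcal C_\epsilon)$. Such a set $U(f,\alpha)$ is open and connected, and it meets $\mathcal C_\epsilon$. Hence
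$$(\mathcal C,\mathcal C_\epsilon)\text{ has the SSP}\iff U(f,\alpha)\subset\mathcal C_\epsilon\ \text{ for some }f\in X^*\text{ and }0<\alpha<\inf_{S_{\mathcal C}}f.\tag{3}$$
This is a form of [4, Theorem 3.12]. When all values of $\epsilon$ are considered together, the gap between $\alpha$ and the infimum can be dropped.

**Lemma 3.7.** *For an ordering cone $\mathcal C$ in a normed space $X$, the following are equivalent.*

(i) *$\mathcal C$ has the full SSP.*

(ii) *For every $\epsilon>0$ there are $f\in X^*$ and $0<\alpha<\inf_{S_{\mathcal C}}f$ with $U(f,\alpha)\subset N_\epsilon$.*

(iii) *For every $\epsilon>0$ there is a Bishop–Phelps cone $C(f,\alpha)\supset\mathcal C$ with $U(f,\alpha)\subset N_\epsilon$.*

*Proof.* The equivalence (i)⇔(ii) follows from (1) and (3), and (ii)⇒(iii) is clear. Let $\epsilon$, $f$ and $\alpha$ be as in (iii). Choose $e\in S_X$ with $\gamma:=f(e)-\alpha>0$, and then $\beta\in(0,\alpha)$ with $\beta\ge\alpha-\epsilon\gamma$. If $x\in S_X$ and $f(x)>\beta$, then
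$$f(x+\epsilon e)>\alpha(1+\epsilon)\ge\alpha\|x+\epsilon e\|.$$
So $x+\epsilon e\in N_\epsilon$, and $d(x,\mathcal C)\le\epsilon+\epsilon(1+\epsilon)$. Thus $U(f,\beta)\subset N_{2\epsilon+\epsilon^2}$ and $0<\beta<\inf_{S_{\mathcal C}}f$. As $\epsilon$ is arbitrary, (ii) holds. ∎

**Corollary 3.8.** *In any normed space, Bishop–Phelps cones have the full SSP, and ordering cones with the full SSP are facial Bishop–Phelps cones.*

*Proof.* A Bishop–Phelps cone satisfies Lemma 3.7(iii) trivially. Now let $\mathcal C$ have the full SSP and let $x,y\in S_X\setminus\mathcal C$. Apply Lemma 3.7(ii) with $\epsilon<\min\{d(x,\mathcal C),d(y,\mathcal C)\}$. Then $f\le\alpha$ on $[x,y]$ and $f>\alpha$ on $D_{\mathcal C}$, so Theorem 3.3(ii) holds. ∎

For the first assertion in finite dimensions, compare [12]. The converse of the second assertion fails, even for a single conic neighbourhood.

**Example 3.9.** In the space $C[0,1]$, the cone $\mathcal C=\{x: x(t)=\|x\|\text{ for all }t\in[0,\frac12]\}$ is a facial Bishop–Phelps cone. There is no $0<\epsilon<1$ for which $(\mathcal C,\mathcal C_\epsilon)$ has the SSP.

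*Proof.* Take $F=\{x\in B_X: x=1\text{ on }[0,\frac12]\}$ and $g(x)=x(0)$. Let $b_n\ge0$ be functions of norm one with disjoint supports in $[0,\frac12]$. The unit vectors $\mathbf 1-2b_n$ converge weakly to $\mathbf 1\in S_{\mathcal C}$. So they eventually belong to $U(f,\alpha)$ whenever $f(\mathbf 1)>\alpha$. They do not belong to $\mathcal C_\epsilon$, whose elements are nonnegative on $[0,\frac12]$. Now apply (3). ∎

Under a compactness assumption that always holds in reflexive spaces, the lack of weak continuity seen in this example is the only obstruction.

**Theorem 3.10.** *Let $\mathcal C$ be an ordering cone in a Banach space $X$ such that $\mathcal C\cap B_X$ is weakly compact. The following are equivalent.*

(i) *$\mathcal C$ has the full SSP.*

(ii) *$\mathcal C$ is a facial Bishop–Phelps cone, and the restriction of $d(\cdot,\mathcal C)$ to $B_X$ is weakly continuous at every point of $S_{\mathcal C}$.*

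*Proof.* (i)⇒(ii). The first assertion is Corollary 3.8. With $f$ and $\alpha$ as in Lemma 3.7(ii), the set $B_X\cap\{f>\alpha\}$ is relatively weakly open and contains $S_{\mathcal C}$. On this set $d(\cdot,\mathcal C)\le\epsilon$, which gives the second assertion.

(ii)⇒(i). By Theorem 3.3 and Corollary 3.8, we may assume that $D:=S_{\mathcal C}$ is convex. Then $D$ is weakly compact, so it is weak\* compact in $X^{**}$.

We claim that $B_{X^{**}}\setminus D$ is convex. Let $u,v\in B_{X^{**}}$ and $0<\lambda<1$ satisfy $w:=\lambda u+(1-\lambda)v\in D$. Given $0<\eta<1$, choose a weak\* open set $W\ni w$ such that $d(\cdot,\mathcal C)<\eta$ on $W\cap B_X$. Then $W\cap B_X$ lies in the weak\* compact set $(\mathcal C\cap2B_X)+\eta B_{X^{**}}$. By Goldstine's theorem, so does $W\cap B_{X^{**}}$. By the same theorem there is $v'\in B_X$ with $\lambda u+(1-\lambda)v'\in W$. It follows that $d(u,X)\le\eta/\lambda$. Since $\eta$ is arbitrary and $X$ is complete, $u\in X$, and hence $v\in X$. As $B_X\setminus D$ is convex, $u$ or $v$ belongs to $D$. This proves the claim.

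Fix $\epsilon>0$ and let $M$ be the weak\* closure of $\{0\}\cup\{x\in B_X:d(x,\mathcal C)>\epsilon\}$. The continuity assumption gives $M\cap D=\emptyset$. By the claim and Fact 3.5, applied with $L=B_{X^{**}}$, the weak\* closed convex hull of $M$ also misses $D$. So there are $f\in X^*$ and $\alpha$ with $0\le\sup_Mf<\alpha<\inf_Df$. Then $U(f,\alpha)\subset N_\epsilon$, and Lemma 3.7 applies. ∎

*Remark 1.* Let $\mathcal C$ be the ray through $e\in S_X$. Then (i) says that $e$ is a denting point of $B_X$ (compare [5]), and (ii) says that $e$ is an extreme point and a point of weak-to-norm continuity. So for rays Theorem 3.10 is the theorem of Lin, Lin and Troyanski [15] for the unit ball. The proof of the claim adapts the bidual argument used for that theorem.

We finish the section by identifying these cones in concrete spaces.

**Corollary 3.11.** *Let $\mathcal C$ be an ordering cone in a normed space $X$.*

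(i) *If $X$ is strictly convex, then $\mathcal C$ is a facial Bishop–Phelps cone if and only if it is a ray or a Bishop–Phelps cone.*

(ii) *Suppose that $X$ is reflexive and that the weak and norm topologies agree on $S_X$. Then $\mathcal C$ has the full SSP if and only if it is a facial Bishop–Phelps cone.*

*In particular, in a uniformly convex Banach space the ordering cones with the full SSP are exactly the rays and the Bishop–Phelps cones.*

*Proof.* (i) The nonempty convex subsets of $S_X$ are singletons, and each of them is a face of $B_X$. Now use Theorem 3.3.

(ii) If a net in $B_X$ converges weakly to a unit vector, then its norms tend to one, and so it converges in norm. The continuity condition in Theorem 3.10 is therefore automatic. ∎

**Corollary 3.12.** *Let $X\ne\{0\}$ be a Banach lattice with positive cone $X_+$. The following are equivalent.*

(i) *$X_+$ has the full SSP.*

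(ii) *$X_+$ is a facial Bishop–Phelps cone.*

(iii) *Either the norm is additive on $X_+$, that is, $X$ is an AL-space, or $X$ is lattice isometric to $\mathbb R^n$ with a lattice norm such that $\|x\|=\sum_i|x_i|$ whenever some coordinate of $x$ vanishes.*

*Proof.* (i)⇒(ii) is Corollary 3.8.

(ii)⇒(iii). Suppose that the norm is not additive on $X_+$. Then $\dim X\ge2$ and $X_+\cap S_X$ is not convex. By Theorem 3.3, $X_+$ is a Bishop–Phelps cone $C(f,\alpha)$. It has interior points, so there is $u$ with $x\le u$ for all $x\in B_X$. If $x_1,\dots,x_k$ are disjoint positive unit vectors, then $\sum_ix_i=\sup_ix_i\le u$, and so $k\alpha\le f(u)$.

An Archimedean vector lattice with no infinite disjoint family of nonzero vectors is lattice isomorphic to some $\mathbb R^n$ [16, §26]. Normalize the coordinates so that $\|e_i\|=1$. Since $f=\alpha\|\cdot\|$ on $\operatorname{bd}(X_+)$, we have $f(e_i)=\alpha$. If some coordinate of $x$ vanishes, then $|x|\in\operatorname{bd}(X_+)$, and so $\|x\|=f(|x|)/\alpha=\sum_i|x_i|$.

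(iii)⇒(i). Put $g(x)=\|x^+\|-\|x^-\|$ in the first case and $g(x)=\sum_ix_i$ in the second. Then $g\in X^*$ and $g\ge\|\cdot\|$ on $X_+$. If $x\notin X_+$, then $g(x^+)=\|x^+\|$, and therefore
$$g(x)\le\|x\|-\|x^-\|\le\|x\|-d(x,X_+).$$
Hence $U(g,1-\epsilon)\subset N_\epsilon$ for every $0<\epsilon<1$, and Lemma 3.7 applies. ∎

In particular, $\mathbb R^n_+$ satisfies these conditions for the $\ell_p$ norm if and only if $p=1$ or $n\le2$. By Petschke's theorem [17], every ordering cone with a bounded base has the form $C(f,\alpha)$ for some equivalent norm. The next result shows that such norms are exceptional.

**Corollary 3.13.** *Let $\dim X\ge3$ and let $\mathcal C$ be an ordering cone that is not a ray. The equivalent norms for which $\mathcal C$ is a facial Bishop–Phelps cone are nowhere dense among all equivalent norms, for the topology of uniform convergence on $B_X$.*

*Proof.* Let $E$ be a three-dimensional subspace containing two linearly independent vectors of $\mathcal C$. The boundary of $\mathcal C\cap E$ in $E$ lies in $\operatorname{bd}(\mathcal C)$ and contains infinitely many rays. Choose in it pairwise linearly independent vectors $x_1,\dots,x_4$. After relabelling, there is a relation $\sum_i\lambda_ix_i=0$ with $\lambda_1\ne0$. By the last assertion of Theorem 3.3, every norm $p$ under consideration satisfies the closed condition $\sum_i\lambda_ip(x_i)=0$.

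The function $h\mapsto\sum_i\lambda_i|h(x_i)|$ on $E^*$ is not differentiable at a functional that vanishes at $x_1$ and at no other $x_i$. So it is nonzero at some $h$, which we extend to an element of $X^*$. If $p$ satisfies the closed condition, then $p+t|h|$ violates it for every $t>0$. ∎

## 4. Density results

We prove two characterizations. The first concerns weakly compact sets, and the second concerns sets with a weakly compact section. No convexity is assumed, and closures are taken in the norm topology.

**Theorem 4.1.** *Let $\mathcal C$ be an ordering cone in a Banach space $X$. The following are equivalent.*

(i) *$\mathcal C$ is a facial Bishop–Phelps cone.*

(ii) *$\operatorname{Min}(A,\mathcal C)\subset\overline{\operatorname{BP}(A,\mathcal C)}$ for every weakly compact set $A\subset X$.*

(iii) *$\operatorname{Min}(A,\mathcal C)=\operatorname{BP}(A,\mathcal C)$ for every set $A\subset X$ with at most three points.*

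*Proof.* (i)⇒(ii). Let $\bar x\in\operatorname{Min}(A,\mathcal C)$ and $\epsilon>0$. The set $K=\bar x-A$ is weakly compact, and $K\cap\mathcal C=\{0\}$. Take $(f,\alpha)\in\mathcal C^{a\#}_+$ from Theorem 3.6 and put
$$\varphi(x):=f(x-\bar x)+\alpha\|x-\bar x\|.$$
Then $\varphi(\bar x)=0$, while $\varphi(a)>0$ for every $a\in A$ with $\|a-\bar x\|\ge\epsilon$. Since $\varphi$ is weakly lower semicontinuous, it attains its minimum on $A$ at some point $x_\epsilon$. Thus $x_\epsilon\in\operatorname{BP}(A,\mathcal C)$ and $\|x_\epsilon-\bar x\|<\epsilon$.

(ii)⇒(iii). If $A$ is finite, then $\operatorname{BP}(A,\mathcal C)$ is a closed subset of $\operatorname{Min}(A,\mathcal C)$.

(iii)⇒(i). Let $x,y\in S_X\setminus\mathcal C$ and $A=\{0,-x,-y\}$. Then $0\in\operatorname{Min}(A,\mathcal C)$. By (2), there is $(f,\alpha)\in\mathcal C^{a\#}_+$ with $f(x)\le\alpha$ and $f(y)\le\alpha$. Since $f>\alpha$ on $D_{\mathcal C}$, the segment $[x,y]$ misses $D_{\mathcal C}$. Theorem 3.3 now gives (i). ∎

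*Remark 2.* For weakly compact sets, the implication (i)⇒(ii) removes the reflexivity assumed in [14] and enlarges the class of cones. In Banach spaces it also covers more cones than [4, Theorem 4.11], by Corollary 3.8 and Example 3.9. The converse shows that no further enlargement is possible. Its proof is unchanged if $\alpha=0$ is allowed in the scalarization.

*Remark 3.* The number three is optimal. Suppose that $\mathcal C$ has a bounded base, that is, $0\notin\overline{D_{\mathcal C}}$. For every $x\in S_X\setminus\mathcal C$, the segment $[0,x]$ can then be strongly separated from $\overline{D_{\mathcal C}}$. So every such cone satisfies the equality in (iii) for sets of two points.

The following example shows how large the failure of density can be for a standard cone.

**Example 4.2.** Give $\mathbb R^n$ the Euclidean norm and let $\mathcal C=\mathbb R^n_+$.

(a) If $n=3$ and $A=\{(0,0,0),(1,-2,-2),(-2,1,-2)\}$, then the origin is efficient and does not belong to $\operatorname{BP}(A,\mathcal C)$.

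(b) Let $n\ge6$ and $A=\{x\in\mathbb R^n_+:\|x\|=1\}$. Every point of $A$ is efficient. However, the centre $u=n^{-1/2}(1,\dots,1)$ satisfies
$$d(u,\operatorname{BP}(A,\mathcal C))^2\ge2-\frac{2(1+\sqrt2)}{\sqrt n}>0.$$
As $n\to\infty$, this distance tends to $\sqrt2$, which is the diameter of $A$.

*Proof.* Efficiency is clear in both cases. Every $(f,\alpha)\in\mathcal C^{a\#}_+$ satisfies $f(e_i)>\alpha$ for all $i$.

(a) Both nonzero points have norm $3$. Adding the two inequalities (2) for $x_0=0$ gives $f(1,1,4)\le6\alpha$, which is impossible.

(b) Let $x\in A$ satisfy (2), put $s=\sum_ix_i\ge1$, and choose $j$ with $f(e_j)$ minimal. Then
$$\alpha(s-1)\le f(e_j)(s-1)\le f(x-e_j)\le\alpha\|x-e_j\|\le\alpha\sqrt2.$$
So $s\le1+\sqrt2$. The estimate follows from $\|u-x\|^2=2-2s/\sqrt n$. ∎

Completeness was used in Theorem 4.1 only through Krein's theorem. It cannot be omitted, even for norm compact sets.

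**Example 4.3.** There are a normed space $X$, a facial Bishop–Phelps cone $\mathcal C\subset X$ and a norm compact set $A\subset X$ such that $\operatorname{Min}(A,\mathcal C)\not\subset\overline{\operatorname{BP}(A,\mathcal C)}$.

*Proof.* On $\mathbb T=\mathbb R/\mathbb Z$, define $k(s)=1/(2\sqrt s)$ for $0<s\le1$, and put $k_t=k(\cdot-t)$. Let $X$ be the linear span in $L_1(\mathbb T)$ of $\mathbf 1$ and the unit vectors $k_t$, $t\in\mathbb T$. Distinct translates have distinct singularities, so the essentially bounded elements of $X$ are constant.

Suppose that $\mathbf 1=(x+y)/2$ with $x,y\in B_X$. Then $\int x=\int y=1$, so $x,y\ge0$. Hence $0\le x\le2$, and $x=\mathbf 1$. Thus $\{\mathbf 1\}$ is a face of $B_X$, and the ray $\mathcal C$ through $\mathbf 1$ is a facial Bishop–Phelps cone.

The set $A=\{0\}\cup\{-k_t:t\in\mathbb T\}$ is compact because translation is continuous in $L_1(\mathbb T)$. The origin is efficient and isolated in $A$. Suppose that it satisfies (2), so that $f(k_t)\le\alpha$ for all $t$. Extending $f$ to $L_1(\mathbb T)$ and using $\mathbf 1=\int_{\mathbb T}k_t\,dt$, we get $f(\mathbf 1)\le\alpha$. This contradicts $(f,\alpha)\in\mathcal C^{a\#}_+$. ∎

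Our last theorem identifies the exact role of the full SSP. The implications from (i) are implicit in the proofs of [4, Theorems 4.2 and 4.8], and we include a short argument for them. The new assertion is the converse.

**Theorem 4.4.** *Let $\mathcal C$ be an ordering cone in a normed space $X$. The following are equivalent.*

(i) *$\mathcal C$ has the full SSP.*

(ii) *Whenever $\bar x\in A\subset X$, $0<\delta<1$ and the section $A\cap(\bar x-\mathcal C_\delta)$ is weakly compact, this section meets $\operatorname{BP}(A,\mathcal C)$.*

(iii) *Whenever $A\subset X$, $\bar x\in\operatorname{Min}(A,\mathcal C)$, $0<\delta<1$ and the section $A\cap(\bar x-\mathcal C_\delta)$ is weakly compact, we have $\bar x\in\overline{\operatorname{BP}(A,\mathcal C)}$.*

*Proof.* Assume (i), and translate so that $\bar x=0$. Apply Lemma 3.7(ii) with $\epsilon=\delta/(2n)$ and increase $\alpha$ slightly. Together with (1), this gives pairs $(f_n,\alpha_n)\in\mathcal C^{a\#}_+$ such that
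$$C(f_n,\alpha_n)\subset N_{\delta/(2n)}\subset\mathcal C_\delta.$$
Put $\varphi_n=f_n+\alpha_n\|\cdot\|$. The set $\{a\in A:\varphi_n(a)\le0\}$ contains $0$ and is a weakly closed subset of the section. So $\varphi_n$ attains its minimum on $A$ at some point $x_n$ of this set. This proves (ii).

Suppose in addition that $0\in\operatorname{Min}(A,\mathcal C)$. The sequence $(x_n)$ is bounded and $-x_n\in N_{\delta/(2n)}$. Hence there are $c_n\in\mathcal C$ with $\|x_n+c_n\|\to0$. Every weak cluster point of $(x_n)$ therefore lies in $A\cap(-\mathcal C)=\{0\}$. By weak compactness of the section, $(x_n)$ is weakly null, and so is $(c_n)$. Then $\alpha_1\|c_n\|\le f_1(c_n)\to0$, so $\|x_n\|\to0$. This proves (iii).

Conversely, assume (ii) or (iii). Fix $0<\delta<1$ and let
$$A:=\{0\}\cup\{-x: x\in S_X\setminus\mathcal C_\delta\}.$$
Then $A\cap(-\mathcal C_\delta)=\{0\}$, and the origin is efficient and isolated in $A$. Either assumption gives $0\in\operatorname{BP}(A,\mathcal C)$. By (2), there is $(f,\alpha)\in\mathcal C^{a\#}_+$ with $f\le\alpha$ on $S_X\setminus\mathcal C_\delta$. Thus $C(f,\alpha)$ is a Bishop–Phelps cone containing $\mathcal C$, and
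$$U(f,\alpha)\subset\mathcal C_\delta\subset N_{\delta/(1-\delta)}.$$
Since $\delta$ is arbitrary, Lemma 3.7(iii) holds, and (i) follows. ∎

*Remark 4.* Problem 1 of [4] asks whether the SSP can be relaxed in Theorems 4.2, 4.8 and 4.11 of that paper. Consider closed cones, and keep the stronger conclusion that those proofs provide, with $\operatorname{BP}$ in place of $\operatorname{GHe}$. By Theorem 4.4, the hypothesis cannot be relaxed in the first two results. By Theorem 4.1, it can be relaxed in the third when $X$ is complete, and Definition 3.1 is the weakest possible replacement.

We end with a question about the cones that Theorem 4.1 excludes.

**Problem 1.** Let $m\ge2$. For which ordering cones does statement (ii) of Theorem 4.1 hold when the scalarizing function may be the maximum of $m$ functions $f_i(\cdot-z)+\alpha_i\|\cdot-z\|$, with $(f_i,\alpha_i)\in\mathcal C^{a\#}_+$?
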